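# A Sharp Admissibility Threshold for Default Posteriors in Weak GMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the default posteriors of Andrews and Mikusheva (2022a) can be uniformly improved. I use their limit experiment, with a scalar parameter and a prior density bounded above and away from zero. A reported distribution is scored by the integrated check loss of its quantiles or by the log score. Let $\lambda$ be the variance multiplier of their nuisance prior, and $\kappa$ the exponential decay rate of the eigenvalues of the moment covariance. For infinitely differentiable covariances, and for Hölder covariances with $\kappa=0$, the posterior is admissible if $\log(1+\lambda)-\lambda/(1+\lambda)<2\kappa$. If the inequality is reversed it is strictly dominated, although the prior is proper. Under regularity conditions, their quantile IV example has $\kappa=0$. There, a rule that beats quasi-Bayes everywhere can lower its quantile risk at some parameter value by almost the full range of the loss.

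## 1 Introduction

Decisions under weak identification depend on priors, including the prior on an infinite-dimensional nuisance parameter. Andrews and Mikusheva (2022a), henceforth AM, derive a default family of Gaussian nuisance priors from an invariance argument. The family is indexed by a variance multiplier $\lambda$. As $\lambda\to\infty$ it delivers the quasi-Bayes posterior of Chernozhukov and Hong (2003).

For finite $\lambda$ the resulting rules are proper Bayes, so one expects them to be admissible. In infinite-dimensional models, however, the prior gives the parameter space probability zero. AM note this, and prove admissibility only against competitors whose risk is continuous in the supremum norm (their Theorem 7).[^1]

This paper determines when that restriction can be removed, for a scalar parameter and two standard losses for a reported distribution. For smooth covariance functions there is a critical value of $\lambda$, set by the decay of the eigenvalues. Below it the posterior is admissible among all rules. Above it another rule has strictly lower risk at every parameter value. For Hölder covariances whose eigenvalues decay more slowly than every exponential, the critical value is zero, so every member of the family is dominated.

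Two further results concern models whose parameter space contains all sufficiently smooth mean functions with a zero, such as AM's quantile IV example. First, the improvement on quasi-Bayes at a given parameter value can be nearly as large as the quantile loss permits. Second, changing the objective function does not help. Among smooth, bounded, positive quasi-likelihoods that use only the moments at the parameter value in question, the admissible ones are those that ignore the data.

All results are exact statements about the limit experiment. They concern the reported distribution as a whole, and do not show that its mean or any single quantile is inadmissible.

Section 2 describes the setting. Section 3 gives the threshold, and Section 4 the two further results. Proofs are in the Appendix.

[^1]: Theorem numbers refer to the July 2021 draft of AM.

## 2 Limit Experiment and Default Posteriors

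### 2.1 Setting

We observe an $\mathbb R^k$-valued Gaussian process $g\sim\mathcal{GP}(m,\Sigma)$ on $\Theta_0=[0,1]$, with $\Sigma$ known. The parameter space is
$$\{(\theta^*,m):m\in\mathcal H,\ m(\theta^*)=0\},$$
where $\mathcal H$ is the reproducing kernel Hilbert space of $\Sigma$. The laws $\mathbb P_m$, $m\in\mathcal H$, are mutually absolutely continuous. The researcher has a prior $\pi$ for $\theta^*$.

**Assumption 1.** *$\Sigma(\theta,\theta)=I_k$. For some $\alpha_0\in(0,1]$, $\operatorname{tr}Var(g(\theta)-g(\theta'))\le C|\theta-\theta'|^{2\alpha_0}$. The density of $\pi$ is bounded and bounded away from zero.*

The first condition says that the moments have been standardized.

Let $a_1\ge a_2\ge\dots$ be the eigenvalues of $w\mapsto\int\Sigma(\cdot,\theta)w(\theta)d\pi(\theta)$, padded with zeros if the rank is finite. Their decay rate is
$$\kappa=\limsup_{n\to\infty}\frac1n\log\frac1{a_n}\in[0,\infty].$$
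By the min-max principle, $\kappa$ is the same for all priors allowed by Assumption 1. Some results use the following condition, which implies $\kappa=0$.

**Assumption 2.** *For some integer $r\ge1$, every $f\in C^r([0,1];\mathbb R^k)$ lies in $\mathcal H$, with $|f|_{\mathcal H}\le C\|f\|_{C^r}$.*

**Example: Quantile IV.** Let $W$ be a scalar regressor, and let $q(\theta)$ be the $\tau_0$-quantile of $Y-W\theta$. In AM's design the limiting distribution has $\mathbb E[Z|Y,W]=(1,0,\dots,0)'$, and along the identified set the moments are
$$\phi(\theta)=\big(\mathbb I\{Y\le q(\theta)+W\theta\}-\tau_0\big)Z.$$
Suppose that $Z$ is bounded and that $\mathbb E[ZZ'|Y,W]$ is uniformly positive definite. Suppose also that $(Y,W)$ has support $\mathbb R\times[\underline w,\overline w]$, with a bounded, continuous, positive density there. Appendix B shows that the standardized moments then satisfy Assumptions 1 and 2. $\square$

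### 2.2 Posteriors and Losses

AM's proportional priors use an anchor $\xi=A(g)\in\mathbb R^k$. I take $A$ to be linear and continuous in the supremum norm, with $\psi(\theta)=Cov(g(\theta),\xi)$ nonsingular for all $\theta$. Normalize $Var(\xi)=I_k$ and put $\tau=\lambda/(1+\lambda)$. The posterior $F_\lambda$ is proportional to $\ell(\theta,g)d\pi(\theta)$, where
$$\ell(\theta,g)=\exp\big(-\tfrac12 s'\Gamma^{-1}s\big),\quad s=\tau g(\theta)+(1-\tau)\psi(\theta)\xi,\quad \Gamma=\tau I_k+(1-\tau)\psi(\theta)\psi(\theta)'.\tag{1}$$
This is the integrated likelihood in Section 3.2 of AM, with a positive continuous determinant factor absorbed into $\pi$. The case $\lambda=\infty$ is quasi-Bayes, $\ell=\exp(-|g(\theta)|^2/2)$, and needs no anchor.

An action is a distribution function $F$ on $[0,1]$. The *quantile loss* is
$$L(F,\theta)=2\int_0^1\big(t-\mathbb I\{\theta\le F^{-1}(t)\}\big)\big(\theta-F^{-1}(t)\big)dt=\int_0^1\big(F(t)-\mathbb I\{\theta\le t\}\big)^2dt.$$
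It integrates the check loss over quantile levels, takes values in $[0,1]$, and equals the continuous ranked probability score (Gneiting and Ranjan, 2011). The *log loss* is $-\log\frac{dF}{d\pi}(\theta)$. Under either loss the Bayes action is the posterior.

Rules are compared by their expected loss difference. A rule is *strictly dominated* if another does strictly better at every parameter value. It is *admissible* if every rule that does weakly better everywhere reports the same distribution almost surely.

## 3 Admissibility of Proportional Priors

Define
$$c(\tau)=\tfrac12\big(-\log(1-\tau)-\tau\big)=\tfrac12\Big(\log(1+\lambda)-\frac{\lambda}{1+\lambda}\Big),$$
with $c(\tau)=\infty$ for $\tau\ge1$. This is the Kullback–Leibler divergence $KL\big(N(0,1)\,\|\,N(0,1+\lambda)\big)$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that $\Sigma$ is infinitely differentiable or that $\kappa=0$. For either loss, any anchor, and any $\lambda\in(0,\infty]$:*

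*(a) If $c(\tau)>\kappa$, then $F_\lambda$ is strictly dominated.*

*(b) If $c(\tau)<\kappa$, then $F_\lambda$ is admissible. The same holds if $c(\tau)=\kappa<\infty$ and $a_n=O(e^{-\kappa n})$.*

For intuition, expand $g$ in an orthonormal basis of $\mathcal H$. The prior predicts coordinates with variance about $1+\lambda$. The coordinates of any $m\in\mathcal H$ tend to zero, so the data eventually display variance one. Under the prior, $n$ coordinates look this quiet with probability about $e^{-c(\tau)n}$.

The proof adjusts the posterior using one block of coordinates at a time. Each adjustment gains when its block is quiet, and loses on a thin shell where the block is large. The adjustment for the next block covers that loss. After $n$ coordinates the outstanding loss is about $e^{-c(\tau)n}$, while the gain available from later coordinates is about $e^{-\kappa n}$. If $c(\tau)>\kappa$, the loss can be passed on forever.

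The dominating rule is also weakly better at every continuous $m\notin\mathcal H$ with $m(\theta^*)=0$. Its gain is thus confined to a set of prior probability zero, but that set contains the whole parameter space.

**Special Case: Analytic Moments.** Let $k=1$, $0<\delta<1$, and
$$\Sigma(\theta,\theta')=\frac{(1-\delta)^2}{1-2\delta\cos(2\pi(\theta-\theta'))+\delta^2}.$$
Then $a_n\asymp\delta^{n/2}$, so $F_\lambda$ is admissible if and only if
$$(1+\lambda)e^{-\lambda/(1+\lambda)}\le1/\delta.$$
For $\delta=1/2$ the critical value is $\lambda\approx3.31$. $\square$

**Example: Quantile IV, continued.** Here $\kappa=0$. Every proportional prior with $\lambda>0$ gives a strictly dominated posterior, and so does quasi-Bayes. $\square$

## 4 Improving on Quasi-Bayes

### 4.1 Size of the Improvement

The gain constructed in Theorem 1 is small. It can, however, pay for a second modification whose gain is large.

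**Theorem 2.** *Let Assumptions 1 and 2 hold, and consider the quantile loss. For every $\epsilon>0$ there is a rule that strictly dominates quasi-Bayes, and that has risk below $\epsilon$ at a parameter value where quasi-Bayes has risk above $1-\epsilon$.*

Since the loss lies in $[0,1]$, the margin cannot be enlarged. At the parameter value in question, $m$ is far from zero outside a very short interval around $\theta^*$. Quasi-Bayes overlooks this interval because its prior mass is tiny. Such errors are normally the price of good performance elsewhere. Here the error can be removed while lowering risk everywhere.

### 4.2 Other Quasi-Likelihoods

AM's invariance argument requires the likelihood at $\theta$ to depend on the data only through $g(\theta)$ and the anchor, up to scale. Their recommended rule also drops the anchor. This suggests considering all quasi-likelihoods of the form
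$$\ell(\theta,g)=\exp\{-U(\theta,g(\theta))\},\qquad U\ge0.\tag{2}$$
The class includes GMM objectives with other weighting matrices, tempered or recentered objectives, and non-quadratic objectives.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose $U(\theta,x)$ and its first two derivatives in $x$ are locally Lipschitz on $[0,1]\times\mathbb R^k$. For either loss, the quasi-posterior based on (2) is admissible if $U$ does not depend on $x$. Otherwise it is strictly dominated.*

In these models, therefore, no informative rule in the class (2) satisfying this smoothness condition is admissible.

**Related Results on Admissibility.** Andrews and Mikusheva (2022b) show that GMM is inadmissible under bounded identification strength, and Andrews and Mikusheva (2026) dominate two-stage least squares without such a bound. Those estimators are discontinuous in the moments, whereas the posteriors (1) are smooth. Fairall and Glinnan (2026) apply the diffuse-limit argument to hierarchical models. Zhao (2000) and Leahu (2011) study rates and coverage for Gaussian priors that give the parameter space probability zero. Mandelbaum (1984) characterizes admissible linear estimators of a mean in a Hilbert space.

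Several ingredients of the proofs are classical. Theorem 1(b) uses the method of Blyth (1951). The dominance arguments use Stein's (1981) identity, which Privault and Réveillac (2008) apply to Gaussian processes, to construct bets like those in Müller and Norets (2016). The link between inadmissibility and escape to infinity goes back to Brown (1971) and, for formal posteriors, Eaton (1992). Passing a loss along an infinite sequence of blocks parallels the transfers in Shell (1971).

## 5 References

Andrews, I. and A. Mikusheva (2022a), "Optimal Decision Rules for Weak GMM," *Econometrica*, 90(2), 715–748

Andrews, I. and A. Mikusheva (2022b), "GMM is Inadmissible Under Weak Identification," arXiv:2204.12462

Andrews, I. and A. Mikusheva (2026), "AI in Econometric Theory: An Example," arXiv:2610.35831

Blyth, C.R. (1951), "On Minimax Statistical Decision Procedures and Their Admissibility," *Annals of Mathematical Statistics*, 22, 22–42

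Bogachev, V.I. (1998), *Gaussian Measures*, American Mathematical Society

Brown, L.D. (1971), "Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems," *Annals of Mathematical Statistics*, 42, 855–903

Chernozhukov, V. and H. Hong (2003), "An MCMC Approach to Classical Estimation," *Journal of Econometrics*, 115, 293–346

Eaton, M.L. (1992), "A Statistical Diptych: Admissible Inferences—Recurrence of Symmetric Markov Chains," *Annals of Statistics*, 20, 1147–1179

Fairall, D. and T. Glinnan (2026), "Quasi-Bayesian Hierarchical Models," arXiv:2606.31930

Gneiting, T. and R. Ranjan (2011), "Comparing Density Forecasts Using Threshold- and Quantile-Weighted Scoring Rules," *Journal of Business and Economic Statistics*, 29, 411–422

Leahu, H. (2011), "On the Bernstein-von Mises Phenomenon in the Gaussian White Noise Model," *Electronic Journal of Statistics*, 5, 373–404

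Mandelbaum, A. (1984), "All Admissible Linear Estimators of the Mean of a Gaussian Distribution on a Hilbert Space," *Annals of Statistics*, 12, 1448–1466

Müller, U.K. and A. Norets (2016), "Credibility of Confidence Sets in Nonstandard Econometric Problems," *Econometrica*, 84, 2183–2213

Privault, N. and A. Réveillac (2008), "Stein Estimation for the Drift of Gaussian Processes Using the Malliavin Calculus," *Annals of Statistics*, 36, 2531–2550

Rényi, A. (1958), "On Mixing Sequences of Sets," *Acta Mathematica Academiae Scientiarum Hungaricae*, 9, 215–228

Shell, K. (1971), "Notes on the Economics of Infinity," *Journal of Political Economy*, 79, 1002–1011

Stein, C. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 9, 1135–1151

Zhao, L.H. (2000), "Bayesian Aspects of Some Nonparametric Problems," *Annals of Statistics*, 28, 532–552

## Appendix A: Proofs

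Write $v_\theta x=\Sigma(\cdot,\theta)x$, so that $\langle v_\theta x,f\rangle_{\mathcal H}=x'f(\theta)$ and $|v_\theta x|_{\mathcal H}=|x|$. Assumption 1 gives $|(v_\theta-v_{\theta'})x|_{\mathcal H}\le C|\theta-\theta'|^{\alpha_0}|x|$.

Fix $\alpha\in(0,\alpha_0)$ and a closed interval $I\subseteq[0,1]$. Let $\|f\|$ be the supremum of $|f|$ on $I$ plus its $\alpha$-Hölder constant on $I$. This seminorm is submultiplicative, and $\|f\|\le C|f|_{\mathcal H}$ uniformly in $I$. By Kolmogorov's criterion, $\|g\|<\infty$ almost surely. Every $\|\cdot\|$-ball centered in $\mathcal H$ has positive $\mathbb P_0$-probability (Bogachev, 1998, Section 3.6).

For $\ell$ as in (1) or (2), note that $\ell\le1$, and define the score
$$s(\theta,g)=-\nabla_x\log\ell(\theta,g+v_\theta x)\big|_{x=0}.$$
In (1), adding $v_\theta x$ to $g$ adds $\Gamma x$ to $s$, so the two uses of $s$ agree. Let $F$ denote the posterior.

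A *weight* is an $\alpha$-Hölder function $w:[0,1]\to\mathbb R^k$ that vanishes outside $I$. It defines
$$e_w=\int v_\theta w(\theta)\,d\pi\in\mathcal H,\qquad z_w(g)=\int w'g\,d\pi,\qquad \beta_w(g)=\int w's\,d\pi.$$
For $f\in\mathcal H$ we have $z_w(f)=\langle e_w,f\rangle_{\mathcal H}$. For weights $w_j$, write $e_j,z_j,\beta_j$.

A *field* is a finite sum $X=\sum_jX_j(g)e_j$. Each $X_j$ must be measurable, bounded, zero when $\|g\|$ is large, and Lipschitz along $\mathcal H$, meaning that $|X_j(g+f)-X_j(g)|\le C|f|_{\mathcal H}$.

By the theorems of Rademacher and Fubini, $X_j$ is almost surely differentiable along each of an increasing sequence of finite-dimensional subspaces with dense union. The Lipschitz bound extends the directional derivatives to all of $\mathcal H$, giving a gradient $\nabla X_j(g)\in\mathcal H$. Define
$$B(\theta,g)=\frac1{\ell(\theta,g)}\sum_jw_j(\theta)'\Big[\nabla X_j(g)(\theta)+\big(s(\theta,g)-g(\theta)\big)X_j(g)\Big],$$
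$$DX=\int B\,\ell\,d\pi=\sum_j\Big[\langle\nabla X_j,e_j\rangle_{\mathcal H}+(\beta_j-z_j)X_j\Big].$$

If $m(\theta)=0$, then $g=g^\perp+v_\theta x$, where $x=g(\theta)\sim N(0,I_k)$ is independent of $g^\perp$. Given $g^\perp$, the function $b(x)=\sum_jw_j(\theta)X_j/\ell$ is Lipschitz with compact support, and $B=\operatorname{div}b-x'b$. Stein's identity gives
$$\mathbb E_m[B(\theta,g)]=0\quad\text{whenever } m(\theta)=0.\tag{3}$$
Identity (3) and the risk bounds in the next two lemmas hold for any continuous $m$ vanishing at the true parameter value.

**Lemma 1.** *Suppose fields $X^i$ and functions $y_i(g)\in[0,1]$ satisfy, almost surely,*
$$\sum_iDX^i\ge y:=\sum_iy_i,\qquad\|B^i(\cdot,g)\|\le K_i\,y_i^{1-\alpha/2},$$
*where $\sum_iK_i\le \bar K<\infty$. Then for either loss some rule improves on $F$ by at least $(2\bar K)^{-2/\alpha}\mathbb E_m[y]$ at every parameter value.*

**Proof of Lemma 1.** For any Lipschitz $u:[0,1]\to\mathbb R$ there is an action whose loss, at every $\theta$, exceeds that of $F$ by at most
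$$u(\theta)-\int u\,dF+\tfrac14\operatorname{Lip}(u)^2.\tag{4}$$

For the quantile loss, expand the square at $F+\dot u/2$ and integrate by parts. Then project in $L^2[0,1]$ onto the closed convex set of distribution functions, which cannot raise the loss. For the log loss, use the distribution proportional to $e^{-u}dF$ and apply Hoeffding's lemma.

Put $M=K_iy_i^{1-\alpha/2}$ and choose $h$ with $Mh^\alpha=y_i/2$. Define
$$u_i(\theta)=\inf_{\theta'\in[0,1]}\big\{B^i(\theta',g)+Mh^{\alpha-1}|\theta-\theta'|\big\},$$
with $u_i=0$ if $M=0$. Because weights vanish outside $I$, the Hölder constant of $B^i$ on $[0,1]$ is at most $M$. Hence
$$B^i-y_i/2\le u_i\le B^i,\qquad\operatorname{Lip}(u_i)\le Mh^{\alpha-1}=\tfrac12(2K_i)^{1/\alpha}y_i^{1/2}.$$

Let $B=\sum_iB^i$ and $u=t\sum_iu_i$ for $t>0$. Since $\int\ell\,d\pi\le1$, we have $\int B\,dF\ge y$. By Cauchy–Schwarz, (4) is at most
$$tB(\theta,g)-\tfrac12ty+\tfrac1{16}t^2(2\bar K)^{2/\alpha}y.$$
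Take $t=4(2\bar K)^{-2/\alpha}$. The first term has mean zero by (3) and dominated convergence. $\square$

**Lemma 2.** *Fix $\tau>0$, $0<\zeta<\alpha c(\tau)$, and $C_0$. There are $\eta>0$ and $C<\infty$ such that the following holds for all $I$ and all $K,R\ge1$. Suppose that:*

*(i) $\|1/\ell(\cdot,g)\|+\|s(\cdot,g)\|\le C_0\exp(C_0\|g\|^2)$;*

*(ii) $e_1,e_2,\dots$ are orthonormal, with $\|w_j\|\le Ke^{\zeta j/2}$ and $\beta_j=\tau z_j$;*

*(iii) $\|f\|\le\eta|f|_{\mathcal H}$ on the span of the $e_j$.*

*Then there is a function $N$ of $(z_1,z_2,\dots)$ with $N(g+f)\le N(g)+|f|_{\mathcal H}$ and $\mathbb P_0(N>0)\le e^{-R^2}$, such that for either loss some rule improves on $F$ at every parameter value by at least*
$$(Ke^{R^2})^{-C}\,\mathbb P_m(\|g\|\le R,\ N\le R).$$

**Proof of Lemma 2.** *Step 1: blocks.* Choose $\zeta/\alpha<c_1<c_2<c(\tau)$. The function $\vartheta(x)=1/x-(1-\tau)x$ is positive on $(0,x_*)$, where $x_*=(1-\tau)^{-1/2}$ if $\tau<1$ and $x_*=\infty$ otherwise. Moreover, $\int_1^{x_*}\vartheta=c(\tau)$. We can therefore choose $\varepsilon\in(0,1)$ and $x_1\in(1+2\varepsilon,x_*)$ such that $(1+\varepsilon)\zeta<\alpha c_1$ and $\varrho(x_1)\ge c_2$, where
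$$\varrho(x)=(1-\varepsilon)\int_0^x\vartheta(t)\,\mathbb I\{1+2\varepsilon\le t\le x_1\}\,dt.$$

Let $b=\lceil A_0R^2\rceil$, where $A_0$ is a sufficiently large constant. Divide the indices into consecutive blocks of sizes $b_i=b+\lceil\varepsilon n_{i-1}\rceil$, where $n_0=0$ and $n_i=n_{i-1}+b_i$. Then $b_{i+1}\ge(1+\varepsilon/2)b_i$ and $R+1\le\varepsilon\sqrt b$. Put
$$P_ig=\sum_{j\in\text{block }i}z_je_j,\qquad r_i=|P_ig|_{\mathcal H},\qquad N=\sup_i\big(r_i-(1+\varepsilon)\sqrt{b_i}\big).$$
Gaussian concentration gives $\mathbb P_0(N>0)\le\sum_ie^{-\varepsilon^2b_i/2}\le e^{-R^2}$.

*Step 2: fields.* Let $\chi(t)=\min\{1,(1-t)_+\}$, $p=2/\alpha$, and $\bar r_i=x_1\sqrt{b_i}+1$. Let $R_1=R+\eta\bar r_1$ and $R_{i+1}=R_i+1+\eta(\bar r_i+\bar r_{i+1})$. Define
$$M_i=\max\Big\{\|g-P_ig\|-R_i,\ \sup_{l>i}\big(r_l-(1+\varepsilon)\sqrt{b_l}\big)-R\Big\},\qquad V_i=\chi(M_i)^p,$$
$$u_i(r)=e^{-b_i\varrho(r/\sqrt{b_i})}\chi\big(r-x_1\sqrt{b_i}\big)^p,\qquad \delta_i=e^{-c_1n_{i-1}},$$
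and
$$y_i=\delta_iV_iu_i(r_i),\qquad X^i=y_iP_ig.$$
On $\{\|g\|\le R,\ N\le R\}$ we have $y_1=1$.

*Step 3: each loss is covered by the next block.* The factor $V_i$ is constant along block $i$, and $\beta_j=\tau z_j$. Thus, almost surely,
$$DX^i=\delta_iV_i\big[r_iu_i'(r_i)+\big(b_i-(1-\tau)r_i^2\big)u_i(r_i)\big].$$

If $x=r_i/\sqrt{b_i}<x_1$, the bracket is at least $\varepsilon b_i\,x\vartheta(x)\,u_i$. Since $x\vartheta(x)$ is bounded away from zero on $(0,x_1]$ and $b$ is large, $DX^i\ge2y_i$.

If $r_i\ge\bar r_i$ or $V_i=0$, then $DX^i=y_i=0$.

On the remaining shell,
$$DX^i-2y_i\ge-Cb_ie^{-c_2b_i}\delta_iV_i\ge-\delta_{i+1}V_i.$$
There, $V_i>0$ forces $r_{i+1}\le(1+2\varepsilon)\sqrt{b_{i+1}}$, so $u_{i+1}(r_{i+1})=1$. By (iii),
$$\|g-P_{i+1}g\|\le\|g-P_ig\|+\eta(\bar r_i+\bar r_{i+1})\le R_{i+1}.$$
Thus $M_{i+1}\le\max\{0,M_i\}$ and $V_{i+1}\ge V_i$.

In all cases $DX^i\ge2y_i-y_{i+1}$. Summing gives $\sum_iDX^i\ge\sum_iy_i$.

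*Step 4: size of $B^i$.* Where $y_i>0$, the geometric growth of the blocks gives
$$\|g\|\le R+i+2\eta\sum_{l\le i}\bar r_l,\qquad\text{so}\qquad\|g\|^2\le CR^2+C'\eta^2n_i.$$
Here and below, $C'$ does not depend on $\eta$.

The $M_i$ are uniformly Lipschitz along $\mathcal H$, and $\varrho'$ is bounded. Therefore the coefficients $X^i_j=y_iz_j$ satisfy
$$|X^i_j|+|\nabla X^i_j|_{\mathcal H}\le Cb_i\,\delta_i^{1/p}y_i^{1-1/p}.$$
By (i) and (ii), $\|B^i\|\le K_iy_i^{1-\alpha/2}$ with
$$K_i=Kn_i^2\exp\big(CR^2+C'\eta^2n_i+\tfrac12\zeta n_i-\tfrac12\alpha c_1n_{i-1}\big).$$
Now $n_{i-1}\ge(n_i-b-1)/(1+\varepsilon)$ and $(1+\varepsilon)\zeta<\alpha c_1$. For small $\eta$ it follows that $\sum_iK_i\le Ke^{CR^2}$. Apply Lemma 1. $\square$

**Lemma 3.** *Given $d$ homogeneous linear restrictions on weights, there are orthonormal $e_1,e_2,\dots$ whose weights satisfy the restrictions and the following bounds.*

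*(a) Let $I=[0,1]$ and $\zeta>\kappa$, and suppose that $\kappa=0$ or that $\Sigma$ is infinitely differentiable. Then $\|w_j\|\le Ke^{\zeta j/2}$ for some $K$.*

*(b) Let Assumption 2 hold. Let $\nu$ be $\alpha$-Hölder on $I$, with $\nu(\theta)'\nu_0\ge1/2$ for a unit vector $\nu_0$. Then the $w_j(\theta)$ can be taken proportional to $\nu(\theta)$, with $\|w_j\|\le C\|\nu\|\big((j+d)/|I|\big)^{r+2}$. Moreover, $\kappa=0$.*

**Proof of Lemma 3.** In each case choose $w_j$ from a space of dimension $n=j+d$. Impose the $d$ restrictions and orthogonality to $e_1,\dots,e_{j-1}$, and then normalize.

(a) Let $f_i$ be the eigenfunctions, orthonormal in $\mathcal H$. Then $\int|f_i|^2d\pi=a_i$, and $f_i$ has weight $f_i/a_i$. Use the span of the first $n$ such weights.

Since $\|f_i\|\le C$, we obtain $\|w_j\|\le Cn/a_n$, which suffices if $\kappa=0$. If $\Sigma$ is infinitely differentiable, the $f_i$ are bounded in every $C^r$. Interpolation between $L^2$ and $C^r$ gives $\|f_i\|\le C_\epsilon a_i^{1/2-\epsilon}$ for each $\epsilon>0$. Hence $\|w_j\|\le C_\epsilon n\,a_n^{-1/2-\epsilon}$, which suffices.

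(b) Cut $I$ into $n$ pieces of length $h$, and place a rescaled copy of a fixed smooth bump on each. Every $\sigma$ in their span satisfies
$$|\sigma\nu_0|_{\mathcal H}\le Ch^{-r-1/2}\|\sigma\|_{L^2}.\tag{5}$$
For $w=\sigma\nu$, we have $\langle e_w,\sigma\nu_0\rangle_{\mathcal H}\ge\frac12\int\sigma^2d\pi$. Hence $|e_w|_{\mathcal H}\ge C^{-1}h^{r+1/2}\|\sigma\|_{L^2}$, while $\|w\|\le C\|\nu\|h^{-3/2}\|\sigma\|_{L^2}$. This gives the bound.

With $I=[0,1]$, (5) and the min-max principle give $a_n\ge C^{-1}n^{-2r-1}$, so $\kappa=0$. $\square$

Condition (iii) of Lemma 2 costs only finitely many restrictions, with their number independent of $I$. Indeed, if $f\in\mathcal H$ vanishes on a grid of mesh $h$ in $[0,1]$, then $\|f\|\le Ch^{\alpha_0-\alpha}|f|_{\mathcal H}$. Every application of Lemma 3 below includes the restrictions that $e_w$ vanish on a sufficiently fine grid.

**Proof of Theorem 1(a).** Take $I=[0,1]$, and choose $\alpha$ and $\zeta$ with $\kappa<\zeta<\alpha c(\tau)$. This is possible because either $\kappa=0$ or we may take $\alpha_0=1$.

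Condition (i) holds for (1), since $|\xi|\le C\|g\|$ and the columns of $\psi$ lie in $\mathcal H$. The $k$ restrictions $\int w'\psi\,d\pi=0$ give $\beta_w=\tau z_w$. Apply Lemmas 3(a) and 2.

For large $R$, the event $\{\|g\|\le R,\ N\le R\}$ has positive probability under $\mathbb P_0$, and hence under every $\mathbb P_m$ with $m\in\mathcal H$. $\square$

**Proof of Theorem 1(b).** Here $\tau<1$. Let $t_n=\sum_{j>n}a_j$. I first claim that
$$\liminf_n\,e^{c(\tau)n}t_n<\infty.\tag{6}$$
This is immediate in the boundary case. Otherwise $\kappa>0$, so $\Sigma$ is infinitely differentiable and $a_j$ decays faster than every power of $j$. Then $t_n\le a_n^{1-\epsilon}\sum_ja_j^\epsilon\le C_\epsilon a_n^{1-\epsilon}$, and (6) follows from $c(\tau)<\kappa$.

*Priors on the parameter space.* The columns of $\psi$ are orthonormal in $\mathcal H$. Let $\Pi_\psi$ project onto their span, and let $\Pi_n$ project onto the span of these columns and $f_1,\dots,f_n$. Finite-rank operators act on $g$ through the Gaussian variables $\langle f,g\rangle$. Put
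$$T_n=\tau\Pi_n+(1-\tau)\Pi_\psi,\qquad s_n=(T_ng)(\theta),\qquad\Gamma_n=v_\theta^*T_nv_\theta.$$

Let $\epsilon_n(\theta)^2=\operatorname{tr}v_\theta^*(\mathrm{Id}-\Pi_n)v_\theta$. By Mercer's theorem, $\epsilon_n\to0$ uniformly and $\int\epsilon_n^2d\pi\le t_n$. Since $|\Gamma-\Gamma_n|\le\epsilon_n^2$, the inverses $\Gamma_n^{-1}$ are uniformly bounded for large $n$. Define
$$S=T_n-T_nv_\theta\Gamma_n^{-1}v_\theta^*T_n,\qquad\text{so that}\qquad\langle f,Sf\rangle=\min_x\langle f+v_\theta x,T_n(f+v_\theta x)\rangle.$$
Thus $0\preceq S\preceq T_n$, and every function in the range of $S$ vanishes at $\theta$.

For a unit vector $f$, put $f^\perp=f-\Pi_\psi f$. Replacing $\Pi_n$ by the identity in the minimum, and using $\Gamma\preceq I_k$, gives
$$\langle f,Sf\rangle\le1-(1-\tau)|f^\perp|_{\mathcal H}^2-|\psi(\theta)A(f)+\tau f^\perp(\theta)|^2.$$
We have $|A(f)|^2=1-|f^\perp|_{\mathcal H}^2$, and $\psi$ is uniformly nonsingular. So the norm of $S$ is bounded away from one, uniformly in $n$ and $\theta$.

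Give $\theta$ the measure $\det(\mathrm{Id}-S)^{-1/2}d\pi$, and draw $m|\theta\sim N(0,S(\mathrm{Id}-S)^{-1})$. This finite prior lies on the parameter space. Its mass is at most $C(1-\tau)^{-n/2}$, because $T_n$ has $k$ unit eigenvalues and at most $n$ further nonzero eigenvalues, all equal to $\tau$. Gaussian integration shows that $(\theta,g)$ has density
$$\exp\big(\tfrac12\langle g,T_ng\rangle\big)\,\ell_n(\theta,g),\qquad\ell_n=\exp\big(-\tfrac12s_n'\Gamma_n^{-1}s_n\big),$$
with respect to $\pi\times\mathbb P_0$. Let $p_n(g)$ be the marginal density and $F^n$ the posterior.

*Regret.* Given $\theta$, the vector $\omega=(s_n,(s-s_n)/\epsilon_n)$ is centered Gaussian with bounded covariance, where $0/0=0$. The difference $\Delta=\log\ell-\log\ell_n$ satisfies $|\Delta|\le C\epsilon_n|\omega|^2$. Also,
$$KL(F^n\|F)=\log\int e^\Delta dF^n-\int\Delta\,dF^n\le\int\Delta^2e^{|\Delta|}dF^n.$$
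Hence, for large $n$,
$$\mathbb E_0\big[p_n\,KL(F^n\|F)\big]\le C(1-\tau)^{-n/2}t_n.\tag{7}$$

*Conclusion.* Suppose $G$ does weakly better than $F$ everywhere. Under either loss, the excess posterior loss of an action $G$ lies between $\|G-F^n\|_{L^2}^2$ and $KL(F^n\|G)$, by Pinsker's inequality. Integrating the risk comparison against the prior shows that $\mathbb E_0[p_n\|G-F\|_{L^2}^2]$ is at most four times the left side of (7).

Let $Q_n=\sum_{j\le n}(\langle f_j,g\rangle^2-1)$. Since $\langle g,T_ng\rangle\ge\tau(Q_n+n)$,
$$\mathbb E_0\Big[\|G-F\|_{L^2}^2\;e^{\tau Q_n/2}\int\ell_n\,d\pi\Big]\le Ce^{c(\tau)n}t_n.\tag{8}$$
If the rank is finite, take $n$ equal to it. The right side is then zero, so $G=F$ almost surely.

Otherwise, note that $\int\ell_nd\pi\to\int\ell\,d\pi>0$ in probability. The central limit theorem for the i.i.d. sum $Q_n$ also holds conditionally on any fixed event of positive probability (Rényi, 1958). So $\{Q_n>\sqrt n\}$ has positive limiting probability on every such event. Unless $G=F$ almost surely, the left side of (8) therefore diverges, contradicting (6). $\square$

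**Proof of Theorem 2.** Here $\tau=1$ and $s=g(\theta)$, so $\beta_w=z_w$ and condition (i) holds uniformly in $I$. Let $\rho$ be large, and put $R=\log\rho$ and $h=e^{-\rho^3}$. Fix a unit vector $\nu_0$. Choose a smooth function $m^\rho$ with
$$m^\rho(\theta)=\rho(1+\theta)\nu_0\ \text{ on }[0,1-h],\qquad m^\rho(1)=0.$$
By Assumption 2, $(1,m^\rho)$ is a parameter value.

*Small gains.* Cut $[0,1-h]$ into $J=\lceil\rho^{2/(\alpha_0-\alpha)}\rceil$ equal intervals $I_j$. Pick $\theta_j\in I_j$, and set $m_j=m^\rho-v_{\theta_j}m^\rho(\theta_j)$. This function vanishes at $\theta_j$ and has $\alpha_0$-Hölder constant at most $C\rho$ on $I_j$. Thus $\|m_j\|_{I_j}\le1$.

Apply Lemmas 3(b) and 2 on $I_j$, with $\nu=\nu_0$, $\zeta=1$, $K=\rho^C$, and the restriction $z_w(m_j)=0$. We obtain functions $N_j$ with $N_j(g+m_j)=N_j(g)$, and rules $G_j$ that improve on $F$ by at least
$$e^{-CR^2}\mathbb P_m(E_j)>0,\qquad E_j=\{\|g\|_{I_j}\le R,\ N_j(g)\le R\}.$$

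*A large modification.* Let
$$E=\big\{\|g-m^\rho\|_{[0,1]}\le\sqrt R,\ \ N_j(g-m^\rho)\le0\text{ for all }j\big\}.$$
Then $\mathbb P_{m^\rho}(E)\to1$, since $Je^{-R^2}\to0$. On $E$, for fixed $t\in(0,1)$, the quasi-posterior mass of $[t,1]$ is at most
$$\frac Ct\cdot\frac{\exp\{-(\rho(1+t)-\sqrt R)^2/2\}+h}{\exp\{-(\rho(1+t/2)+\sqrt R)^2/2\}}\to0.$$
So $L(F,\theta)\to1$, uniformly over $g\in E$ and $\theta\ge1-h$.

Let $G_0$ report a point mass at one on $E$, and $F$ elsewhere. If $\theta^*>1-h$, it does weakly better than $F$ for every $g$. If $\theta^*\in I_j$, it raises risk by at most $\mathbb P_m(E)$.

*The gains cover the cost.* For $\theta^*\in I_j$, write $g=g^\perp+v_{\theta^*}x$ as in (3). If $g\in E$, then $|x-m^\rho(\theta^*)|\le\sqrt R$, so $|x|\ge\rho/2$. For any $|\tilde x|\le1$,
$$g^\perp+v_{\theta^*}\tilde x=m_j+(g-m^\rho)+f,\qquad f=v_{\theta_j}m^\rho(\theta_j)+v_{\theta^*}(\tilde x-x).$$
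Here $|f|_{\mathcal H}\le\sqrt R+2$, so this path lies in $E_j$ when $\rho$ is large. Conditioning on $g^\perp$ gives
$$\mathbb P_m(E)\le\frac{\Pr(|x|\ge\rho/2)}{\Pr(|x|\le1)}\,\mathbb P_m(E_j)\le Ce^{-\rho^2/10}\,\mathbb P_m(E_j).$$

Now take
$$G=(1-\rho^{-1})G_0+(\rho J)^{-1}\sum_{j=1}^JG_j.$$
The loss is convex, and $e^{-\rho^2/10}$ is negligible relative to $(\rho J)^{-1}e^{-CR^2}$. Hence $G$ strictly dominates $F$ for large $\rho$. At $(1,m^\rho)$ the risk of $F$ tends to one, while that of $G$ is at most $\mathbb P_{m^\rho}(E^c)+1/\rho\to0$. $\square$

**Proof of Theorem 3.** If $U$ does not depend on $x$, then $F$ is constant. It is the unique Bayes rule for the prior with $\theta^*\sim F$ and $m=0$, and so is admissible.

Otherwise, note that $s=U_x(\theta,g(\theta))$, and consider the identity
$$U_{xx}(\theta,x)\Sigma(\theta,\theta')=\Sigma(\theta,\theta')U_{xx}(\theta',\tilde x)\quad\text{for all }\theta\ne\theta'\text{ and all }x,\tilde x.\tag{9}$$
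It plays the role of the commutation relation in AM's Theorem 3.

*Case 1: (9) fails.* Take $I=[0,1]$ and a smooth $f_0$ with $f_0(\theta)=x$ and $f_0(\theta')=\tilde x$ at a point of failure. For weights $w_1,w_2$, the quantity $\partial_{e_2}\beta_1-\partial_{e_1}\beta_2$ at $f_0$ equals
$$\iint w_1(t)'\big[U_{xx}(t,f_0(t))\Sigma(t,t')-\Sigma(t,t')U_{xx}(t',f_0(t'))\big]w_2(t')\,d\pi(t)\,d\pi(t').$$
The kernel is continuous and nonzero, so this antisymmetric form is nonzero for some $w_1,w_2$. The map $w\mapsto e_w$ is injective by Assumption 2, so we may take $e_1,e_2$ orthonormal.

Write
$$g=f_0+g^\circ+\rho(e_1\cos\varphi+e_2\sin\varphi),\qquad z_1(g^\circ)=z_2(g^\circ)=0.$$
Let $\omega=\sum_{j=1}^2(\beta_j-z_j)\,\partial z_j/\partial\varphi$, and let $\bar\omega(g^\circ,\rho)$ be its average over $\varphi$. By Green's theorem, $\bar\omega(0,\rho_0)\ne0$ for some small $\rho_0>0$. By continuity, for small $\delta<\rho_0$, $\bar\omega$ keeps its sign and stays away from zero on the set
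$$M:=\big(\|g^\circ\|+|\rho-\rho_0|\big)/\delta\le1.$$

The function $\Omega=\int_0^\varphi(\omega-\bar\omega)$ is periodic in $\varphi$, and is bounded and Lipschitz on this set. With $\chi$ as in Lemma 2, put
$$y=\chi(M)^{2/\alpha},\qquad X_j=\gamma\,y\,e^{-\Omega}\,\partial z_j/\partial\varphi.$$
Then
$$DX=\gamma\,ye^{-\Omega}(\omega-\partial_\varphi\Omega)=\gamma\,ye^{-\Omega}\bar\omega,$$
which is at least $y$ for a suitable constant $\gamma$. Also $\|B\|\le Ky^{1-\alpha/2}$ for some $K$, because $\|g\|$ is bounded where $y>0$. Finally, $y>0$ on a ball around $f_0+\rho_0e_1\in\mathcal H$. Lemma 1 gives strict dominance.

*Case 2: (9) holds.* For $\theta'$ near $\theta$, the matrix $\Sigma(\theta,\theta')$ is invertible. So $U_{xx}=H(\theta)$ does not depend on $x$. Its eigenvalues are locally constant in $\theta$, and hence constant. Thus
$$U(\theta,x)=\tfrac12x'H(\theta)x+b(\theta)'x+U(\theta,0),$$
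with Lipschitz coefficients, and condition (i) holds.

Since $U\ge0$ and $U$ depends on $x$, $H$ has an eigenvalue $\tau>0$. Its spectral projection $\Pi(\theta)$ is a fixed polynomial in $H(\theta)$, and so is Lipschitz. Take a unit vector $\nu_0$ in the range of $\Pi(1/2)$, and set $\nu(\theta)=\Pi(\theta)\nu_0$. Choose an interval $I$ on which $\nu'\nu_0\ge1/2$.

Weights proportional to $\nu$ satisfy $\beta_w=\tau z_w+\int w'b\,d\pi$, and one linear restriction removes the last term. Lemmas 3(b) and 2, with small $\zeta$ and large $R$, give strict dominance. $\square$

## Appendix B: Conditions for Quantile IV

By the implicit function theorem, $q$ is continuously differentiable, and $-\dot q(\theta)$ is the mean of $W$ on the line $Y=q(\theta)+W\theta$. Boundedness of $Z$, $W$, and the density gives
$$\mathbb E|\phi(\theta)-\phi(\theta')|^2\le C|\theta-\theta'|.$$
It also shows that $Var(\phi(\theta))$ is Lipschitz. This variance is uniformly positive definite, so the standardized moments satisfy Assumption 1 with $\alpha_0=1/2$. Standardization maps the Lipschitz functions boundedly onto themselves. For Assumption 2 it therefore suffices to obtain every Lipschitz function as a mean function of the unstandardized moments.

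On $[-1,2]$, $-\dot q$ is bounded away from $\overline w$. Hence for small $\epsilon$ and all $w\ge\overline w-\epsilon$, the map $t\mapsto q(t)+wt$ has a positive derivative bounded away from zero.

Let $E$ be the event that $W\ge\overline w-\epsilon$ and $Y=q(T)+WT$ for some $T\in[-1,2]$. On $E$, $T$ is unique and has a sub-density $p_T$ bounded away from zero. Moreover, $Y\le q(\theta)+W\theta$ exactly when $T\le\theta$.

Given a Lipschitz $f$ on $[0,1]$, extend it linearly so that it vanishes at $-1$ and $2$. Put
$$S=\mathbb I_E\,Z'\,\mathbb E[ZZ'|Y,W]^{-1}\dot f(T)/p_T(T).$$
Then
$$\mathbb E[S\phi(\theta)]=\int_{-1}^2\big(\mathbb I\{t\le\theta\}-\tau_0\big)\dot f(t)\,dt=f(\theta).$$
Thus $f\in\mathcal H$, with $|f|_{\mathcal H}\le(\mathbb E S^2)^{1/2}\le C\big(\sup|f|+\operatorname{Lip}(f)\big)$. Assumption 2 holds with $r=1$. $\square$
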